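# Necessary and Sufficient Conditions for Probabilistically Input-to-State Stable Stochastic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unbounded disturbances, stochastic model predictive control (MPC) can lose feasibility, and a back-up controller must take over. Pfefferkorn and Findeisen established input-to-state stability in probability (ISSp) of this combination for Schur stable linear plants with small i.i.d. noise. Their bounds may depend on the time horizon and on the noise law. We determine when the bounds can be made uniform in time and in the law. We treat locally Lipschitz nonlinear plants with a compact input set and additive stationary martingale-difference disturbances of any finite variance. The MPC only needs a compact, nominally invariant feasible set around the origin. A memoryless back-up achieving uniform ISSp exists if and only if the MPC has a continuous Lyapunov function and the noise-free plant has a semiconcave control Lyapunov function. For the linear scheme of Pfefferkorn and Findeisen, this means that the spectral radius is at most one. The proof rests on a converse Lyapunov theorem for uniform ISSp. An example shows that the zero back-up can fail to give uniform ISSp under the earlier assumptions. A correction in an arbitrarily thin layer around the feasible set removes the failure.

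## I. Introduction

Model predictive control handles constraints by solving an optimal control problem at every measured state. Stochastic MPC imposes the state constraints only with a prescribed probability, so it needs no bound on the disturbance. However, one large disturbance can move the state to a point where the problem has no solution. Stability then cannot be deduced from repeated feasibility.

One remedy is to change the initialization of the prediction so that the problem stays feasible [2], [3]. Another is to keep the problem and hand over to a back-up controller. Under hard input bounds, what a back-up can achieve depends on the plant. A noise-free linear plant can be globally stabilized exactly when it is stabilizable and has spectral radius at most one [4]. Bounded variance under noise is reported for such plants in [5]. It is proved in [6], [7] for Lyapunov stable plants and independent disturbances with bounded fourth moments. Lei et al. [8] switch between MPC and a saturated deadbeat law. They obtain high-probability bounds at all large times for unknown linear plants with $\|A\|\le1$ and sub-Gaussian noise.

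ISSp was introduced for unbounded disturbances by Culbertson et al. [9]. They give sufficient conditions, one of which is a convex exponential Lyapunov function with bounded Hessian. Sufficient conditions for the related noise-to-state stability are given in [10], and a converse theorem for asymptotic stability in probability under a fixed noise law in [11]. We know of no converse theorem for ISSp.

The closest work is that of Pfefferkorn and Findeisen [1]. Their Theorem 3 concerns the policy that applies a linear stochastic MPC when it is feasible and zero otherwise. It states ISSp for a Schur stable plant and i.i.d. noise that is small relative to the feasible set. We strengthen this theorem in three ways.

- The bounds hold on every time window, however late, and depend on the disturbance only through its $L^2$-norm. We call this uniform ISSp.
- The plant may be nonlinear, the back-up may be any uniformly ISSp feedback, and the disturbance may be any stationary martingale difference with finite variance. No smallness condition is needed.
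- The conditions, for the existence of a suitable back-up and for the success of a given one, are deterministic, necessary and sufficient.

For nonlinear plants, the necessity of a semiconcave control Lyapunov function is proved using dependent disturbances and random initial states. For the linear scheme, our conditions are already necessary for i.i.d. disturbances.

Section II describes the control scheme. Section III characterizes uniform ISSp and proves the main result, Theorem 3. Section IV gives the example, and Section V concludes.

**Notation:** We write $\|x\|_P^2=x^\top Px$, $s_+=\max\{s,0\}$ and $\mathcal I_{a:b}=\{a,\dots,b\}$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual comparison functions. A function $V:\mathbb R^n\to\mathbb R$ is *semiconcave* if $V-c\|\cdot\|^2$ is concave on all of $\mathbb R^n$ for some $c>0$. Such functions are continuous and bounded above by a quadratic. The class contains all functions with Lipschitz gradient. It is closed under sums and under finite-valued infima with a common $c$. Feedbacks are Borel maps, and minimizers over compact sets are selected Borel measurably.

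## II. Stochastic Model Predictive Control

We consider the plant

$$x_{k+1}=f(x_k,u_k)+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathcal U. \tag{1}$$

The set $\mathcal U$ is compact. The map $f$ is continuous, and Lipschitz in $x$ on bounded sets, uniformly in $u$.

**Assumption 1.** The sequence $(w_k)_{k\in\mathbb Z}$ is strictly stationary with $\sigma:=\|w_0\|_{L^2}<\infty$. There is a filtration $(\mathcal F_k)_{k\ge0}$ such that $x_0$ and all $w_j$ with $j<k$ are $\mathcal F_k$-measurable, and $\mathbb E[w_k\mid\mathcal F_k]=0$.

This includes the zero-mean i.i.d. disturbances of [1].

### A. Stochastic MPC Formulation

Let $\mathcal X_0$ be the feasible set of the MPC and $\mu_{\rm MPC}:\mathcal X_0\to\mathcal U$ its control law. Write $g_M(x)=f(x,\mu_{\rm MPC}(x))$.

**Assumption 2.** The set $\mathcal X_0$ is compact, $0\in\operatorname{int}\mathcal X_0$, and $g_M(\mathcal X_0)\subseteq\mathcal X_0$.

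This concerns only the noise-free loop. A *Lyapunov function for the MPC* is a function $V_M:\mathcal X_0\to[0,\infty)$ with $V_M(0)=0$ such that, for some $\alpha_M\in\mathcal K_\infty$,

$$V_M(g_M(x))\le V_M(x)-\alpha_M(\|x\|),\qquad x\in\mathcal X_0. \tag{2}$$

The scheme of [1] is a special case. There $f(x,u)=Ax+Bu$, and the MPC applies the first input of

$$\hat V_N(x)=\min\ \sum_{i=0}^{N-1}\big(\|z_i\|_Q^2+\|u_i\|_R^2\big)+\|z_N\|_{Q_f}^2$$

subject to $z_0=x$, $z_{i+1}=Az_i+Bu_i$, $u_i\in\mathcal U$, $z_i\in\mathcal Z_i$ for $i<N$, and $z_N\in\mathcal Z_f$. The tightened constraints are

$$\mathcal Z_i=\{z: H_jz\le h_j-\psi_j(H_j\Sigma_iH_j^\top)^{1/2}\ \ \forall j\},\qquad \Sigma_i=\sum_{l<i}A^l\Sigma^w(A^l)^\top .$$

The design covariance $\Sigma^w\succeq0$ is fixed and need not be the true one. We invoke the following assumption only for results on this scheme.

**Assumption 3.** The MPC is the linear scheme above, with $Q,R,Q_f\succ0$ and $\psi_j>0$. The sets $\mathcal X=\mathcal Z_0$ and $\mathcal U$ are compact polytopes, $\mathcal Z_f\subseteq\mathcal Z_N$ is compact and convex, and each contains $0$ in its interior. For some $K_f$ and all $z\in\mathcal Z_f$, we have $-K_fz\in\mathcal U$, $(A-BK_f)z\in\mathcal Z_f$ and

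$$\|(A-BK_f)z\|_{Q_f}^2\le\|z\|_{Q_f}^2-\|z\|_Q^2-\|K_fz\|_R^2 .$$

The function $\hat V_N$ is continuous on $\mathcal X_0$, as in [1, Prop. 2].

Since $\mathcal Z_{i+1}\subseteq\mathcal Z_i$, shifting the optimal inputs and appending $-K_fz_N$ gives Assumption 2 and (2) with $V_M=\hat V_N$. Moreover, $A-BK_f$ is Schur stable, so $(A,B)$ is stabilizable.

### B. Remarks on Feasibility and Stability

A disturbance can move the state out of $\mathcal X_0$. As in [1], we therefore study the combined policy

$$u_k=\begin{cases}\mu_{\rm MPC}(x_k),&x_k\in\mathcal X_0,\\ \mu_{\rm BackUp}(x_k),&x_k\notin\mathcal X_0.\end{cases} \tag{3}$$

In [1, Def. 6], ISSp means that $\|x_{k+i}\|\le\beta(\|x_k\|,i)+\rho(\sigma)$ for all $i\le M$ with probability at least $1-\varepsilon$. The functions $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K$ are chosen after $\varepsilon$, $M$ and the disturbance. For a linear plant with bounded inputs and $\sigma>0$, every policy has this property. It suffices to take $\beta(s,i)\ge\|A\|^is$ for $i\le M$ and $\rho(\sigma)$ large. To describe long-run behavior, we need bounds that are uniform in time and in the disturbance.

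## III. Uniformly Probabilistically Input-to-State Stable SMPC

We begin with a characterization of uniform ISSp. We then treat the back-up controller, the MPC, and their combination.

### A. Uniform Input-to-State Stability in Probability

Let $g:\mathbb R^n\to\mathbb R^n$ be Borel and bounded on bounded sets, and consider

$$x_{k+1}=g(x_k)+w_k. \tag{4}$$

Every feedback turns (1) into such a system.

**Definition 1.** System (4) is *uniformly ISSp* if there is $\beta\in\mathcal{KL}$ with the following property. For all $\varepsilon\in(0,1)$ and $M\ge0$, there is $\rho\in\mathcal K$ such that

$$\mathbb P\big[\|x_i\|\le\beta(\|x_0\|,i)+\rho(\sigma)\ \ \forall i\in\mathcal I_{k:k+M}\big]\ge1-\varepsilon \tag{5}$$

for all $k\ge0$ and all $(x_0,w)$ satisfying Assumption 1.

Assumption 1 is preserved under time shifts, so this implies ISSp in the sense of [1].

**Definition 2.** A *semiconcave Lyapunov function* for $g$ is a semiconcave $V:\mathbb R^n\to[0,\infty)$ with $V(0)=0$ such that, for some $\alpha\in\mathcal K_\infty$,

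$$V(g(x))\le V(x)-\alpha(\|x\|),\qquad x\in\mathbb R^n. \tag{6}$$

A *semiconcave control Lyapunov function* for (1) is defined in the same way, with $\min_{u\in\mathcal U}V(f(x,u))$ on the left.

Locally semiconcave control Lyapunov functions are familiar from deterministic stabilization [12]. Here it is essential that the constant $c$ is global and that $\alpha$ is unbounded.

**Definition 3.** Let $\bar g(z)$ be the set of limits of $g(y^j)$ along sequences $y^j\to z$. A *limit trajectory* of $g$ is a sequence with $z_{k+1}\in\bar g(z_k)$. We call $g$ *robustly stable* if the origin is stable and globally attractive for its limit trajectories.

The map $\bar g$ is upper semicontinuous with nonempty compact values. The converse theorem of Kellett and Teel therefore applies.

**Proposition 1** (From [13]). If $g$ is robustly stable, there are a smooth $W$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ with $\alpha_1(\|x\|)\le W(x)\le\alpha_2(\|x\|)$ and $W(g(x))\le W(x)/2$ for all $x$.

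A drift inequality alone does not in general give bounds at each individual time, cf. [14]. The next lemma obtains them from semiconcavity and stationarity. It absorbs bursts of noise in a stationary queue, constructed as in [15].

**Lemma 1.** Let $V$ be a semiconcave Lyapunov function for $g$, scaled so that $c=1$, and put $\kappa(r)=\alpha(\sqrt r)$. Under Assumption 1, for all $r>0$ and $k\ge0$,

$$\mathbb P\big[V(x_0)\le r+k\kappa(r)/6,\ \ V(x_k)\ge3r\big]\le\frac{400\,\sigma^2}{\kappa(r)}. \tag{7}$$

*Proof.* The minimal-norm supergradient of $V-\|\cdot\|^2$ yields a Borel map $\xi$ with

$$V(y+w)\le V(y)+2\xi(y)^\top w+\|w\|^2. \tag{8}$$

Taking $w=-\xi(y)$ gives $\|\xi(y)\|^2\le V(y)$. Hence $\xi(0)=0$ and $\alpha(\|x\|)\le V(x)\le\|x\|^2$. It follows that $\kappa(r)\le r$ and $V(g(x))\le V(x)-\kappa(V(x))$.

The event in (7) is empty for $k=0$, so let $k\ge1$. Put

$$\lambda=\kappa(r)/3\le r/3,\qquad e_i=r+\lambda(k/2-i)_+,\qquad d_i=r+\lambda(k-i),$$

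$$S_i=\sup_{j\ge1}\Big(5\sum_{l=i-j}^{i-1}\|w_l\|^2-\lambda(j-1)\Big),\qquad q_i=(S_i-\lambda)_+ .$$

Then $S_i\in[0,\infty]$ is $\mathcal F_i$-measurable, $S_{i+1}=q_i+5\|w_i\|^2$, and the law of $(q_i,w_i)$ does not depend on $i$. The maximal ergodic inequality states that $\mathbb P[\sup_j\frac1j\sum_{l=1}^jY_l>\lambda]\le\mathbb E[Y_1]/\lambda$ for stationary $Y_l\ge0$. Applied in reversed time, it gives

$$\mathbb P[S_k>\lambda]\le5\sigma^2/\lambda. \tag{9}$$

Let $\phi(s)=\min\{s_+,1\}^2$ and $\Phi_i=\phi\big((V(x_i)-S_i-e_i)/d_i\big)$. For $i<k$, define the decreasing events

$$\mathcal G_i=\{V(x_0)\le e_0,\ \ q_l\le d_{l+1}\ \ \forall l\in\mathcal I_{0:i}\}\in\mathcal F_i .$$

On $\mathcal G_0$ we have $\Phi_0=0$. Fix $i<k$, work on $\mathcal G_i$, and write $d=d_{i+1}$ and

$$s=\frac{(V(g(x_i))-q_i-e_{i+1})_+}{d},\qquad m=\frac{2\xi(g(x_i))^\top w_i}{d},$$

$$t_i=\frac{\|w_i\|^2}{d},\qquad \theta_i=\frac{q_i+e_{i+1}}{d}\le2 .$$

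We first show that $\phi(s)\le\Phi_i$. If $V(x_i)\le r$, then $s=0$. Otherwise $V(g(x_i))\le V(x_i)-3\lambda$. With $Y=V(x_i)-S_i-e_i$, this gives $s\le(Y-\lambda)_+/(d_i-\lambda)$. The last quantity is at most $Y_+/d_i$ when $Y\le d_i$, and $\Phi_i=1$ when $Y>d_i$.

Next, (8) gives $\Phi_{i+1}\le\phi(s+m-4t_i)$ and $m^2\le4(s+\theta_i)t_i$. Therefore

$$\Phi_{i+1}\le s^2+2sm-8st_i+2m^2+32t_i^2\le s^2+2sm+8\theta_it_i+32t_i^2 .$$

If $s<1\le t_i$, then $2s|m|\le7\sqrt{t_i}$, so also $\Phi_{i+1}\le1\le s^2+2sm+8\sqrt{t_i}$. If $s\ge1$, then $\Phi_{i+1}\le\phi(s)$. In all cases,

$$\Phi_{i+1}\le\Phi_i+2sm\,\mathbf 1_{\{s<1\}}+8\theta_it_i+32\min\{t_i^2,\sqrt{t_i}\}.$$

On $\mathcal G_i$, the second term is a bounded $\mathcal F_i$-measurable vector times $w_i$, so it has mean zero. Summing over $i$ yields

$$\mathbb E[\mathbf 1_{\mathcal G_{k-1}}\Phi_k]\le\sum_{i<k}\mathbb E\big[\mathbf 1_{\mathcal G_i}\big(8\theta_it_i+32\min\{t_i^2,\sqrt{t_i}\}\big)\big]. \tag{10}$$

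We bound $\mathbf 1_{\mathcal G_i}$ by $\mathbf 1_{\{q_i\le d_{i+1}\}}$ and replace $(q_i,w_i)$ by $(q_0,w_0)$. For $D\ge3\lambda$ we have $\sum_{j\ge0}(D+\lambda j)^{-2}\le4/(3\lambda D)$. Consequently,

$$\sum_{i<k}\frac{q_0\mathbf 1_{\{q_0\le d_{i+1}\}}}{d_{i+1}^2}\le\frac4{3\lambda},\qquad \sum_{i<k}\frac{e_{i+1}}{d_{i+1}^2}\le\frac4{3\lambda}+\frac1{2\lambda}.$$

The last term comes from the indices $i+1<k/2$, for which $d_{i+1}\ge\lambda k/2$. Also $d_{i+1}\ge\lambda(k-i)$, and with $z=\|w_0\|^2/\lambda$, comparison with an integral gives

$$\sum_{j\ge1}\min\{(z/j)^2,(z/j)^{1/2}\}\le3z .$$

Thus (10) is at most $122\sigma^2/\lambda$.

If $S_k\le\lambda$, then $q_l\le S_k+\lambda(k-l-1)\le d_{l+1}$ for all $l\in\mathcal I_{0:k-1}$. On the event in (7), this implies $\mathcal G_{k-1}$ and $\Phi_k=1$. Together with (9), the probability in (7) is at most $127\sigma^2/\lambda\le400\sigma^2/\kappa(r)$. ∎

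For the converse, we combine the available storage of Willems [16] with Burkholder's method of maximizing over martingales [17]. The main task is to deduce finiteness of the storage from a bound in probability.

**Lemma 2.** If (4) is uniformly ISSp, then $g$ is robustly stable, and there are a semiconcave $U\ge0$, $\alpha\in\mathcal K_\infty$ and $b\ge0$ with

$$U(g(x))\le U(x)-\alpha(\|x\|)+b,\qquad x\in\mathbb R^n. \tag{11}$$

Robust stability already follows if (5) holds for bounded i.i.d. disturbances and deterministic initial states.

*Proof.* *Step 1: limit trajectories.* Let $(z_i)$ be a limit trajectory and $k\ge1$. For $i<k$, choose $y_i^j\to z_i$ with $g(y_i^j)\to z_{i+1}$, and put $y_k^j=z_k$. Then $d_i^j=y_{i+1}^j-g(y_i^j)\to0$ as $j\to\infty$.

Start at $y_0^j$ and draw the disturbances independently and uniformly from the list $\pm d_0^j,\dots,\pm d_{k-1}^j$. With probability at least $(2k)^{-k}$, we get $x_k=z_k$. Apply (5) with $\varepsilon<(2k)^{-k}$ and let $j\to\infty$. This gives $\|z_k\|\le\beta(\|z_0\|,k)$. Hence $g$ is robustly stable and $g(0)=0$.

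*Step 2: stationary solutions.* Suppose that Assumption 1 holds and all $x_k$ have the same law. Let $\rho_j$ be the gain for $\varepsilon=2^{-j}$ and $M=0$, where $j\ge1$. Letting $k\to\infty$ in (5) gives $\mathbb P[\|x_0\|>1+\rho_j(\sigma)]\le2^{-j}$. With $R_j=j+\rho_j(2^{j/2})$, we obtain

$$\mathbb P[\|x_0\|>R_j]\le2^{-j}(1+\sigma^2),$$

the case $\sigma^2>2^j$ being trivial. Choose $\alpha\in\mathcal K_\infty$ with $\alpha(s)\le1+\#\{j:R_j<s\}$, and put $\ell(x)=\alpha(\|x\|)-2$. Every such solution then satisfies

$$\mathbb E[\ell(x_0)-\|w_0\|^2]\le0. \tag{12}$$

*Step 3: the storage.* A *plan* is a finite rooted tree with at least one edge. Each edge carries a positive transition probability and a disturbance value, and the disturbances leaving any node have mean zero. Started from $y$, the random path to a leaf has some length $\tau\ge1$. It generates $x_1=y+w_0$ and $x_{i+1}=g(x_i)+w_i$ for $i\ge1$. Define

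$$J=\mathbb E\Big[\sum_{i=1}^{\tau-1}\ell(x_i)-\sum_{i=0}^{\tau-1}\|w_i\|^2\Big],$$

and let $U(y)$ be the supremum of $J$ over all plans started from $y$.

Taking $w_0=0$ and stopping gives $U\ge0$. Taking $w_0=0$ and continuing with a plan from $g(y)$ gives $U(y)\ge\ell(y)+U(g(y))$. This is (11) with $b=2$.

Since $\mathbb E\|w_0\|^2=\mathbb E\|x_1\|^2-\|y\|^2$, the quantity $J-\|y\|^2$ involves $y$ only through the constraint $\mathbb E[x_1]=y$. Mixing two plans at the root therefore shows that $U-\|\cdot\|^2$ is concave. In particular, $U(y)+U(-y)\le2U(0)+2\|y\|^2$. It remains to prove $U(0)<\infty$.

*Step 4: closing a plan to a cycle.* Run a plan from $x_0=g(x_0)=0$. After reaching a leaf, continue in rounds. In each round, apply $w=0$ until $\|x\|\le1$, and then apply $w=\pm g(x)$ with equal probabilities. The minus sign returns the state to $0$ and ends the cycle. The plus sign starts another round. The expected number of rounds is two. By Step 1, the states and the lengths of the rounds are bounded for a given plan.

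Choose $\bar R\ge1$ with $\alpha(\bar R)\ge2$ and $T\ge1$ with $\beta(\bar R,T)\le1$. Put $C=\sup_{\|x\|\le1}\|g(x)\|^2$. A round contains at most $T+1$ states with $\ell<0$, and $\ell\ge-2$. Thus the cycle, of length $\bar\tau$, satisfies

$$\mathbb E\sum_{i=0}^{\bar\tau-1}\big(\ell(x_i)-\|w_i\|^2\big)\ge J-2-4(T+1)-2C. \tag{13}$$

Repeat the cycle independently. The history of the current cycle is a positive recurrent Markov chain on a countable set. Its stationary version, with its natural filtration, satisfies Assumption 1 and gives a solution as in Step 2. By the cycle formula for the invariant distribution, the left side of (13) equals $\mathbb E[\bar\tau]$ times the left side of (12). Hence $J\le2+4(T+1)+2C$ for every plan from $0$. ∎

**Theorem 1.** The following statements are equivalent.

(a) System (4) is uniformly ISSp.

(b) The map $g$ is robustly stable, and (11) holds for some semiconcave $U\ge0$, $\alpha\in\mathcal K_\infty$ and $b\ge0$.

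(c) The map $g$ has a semiconcave Lyapunov function.

(d) There is an ISSp Lyapunov function in the sense of [9] with quadratic supply. That is, there are a continuous $V$, functions $\alpha_1,\alpha_2,\kappa\in\mathcal K_\infty$ and $c>0$ such that $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ and
$$\mathbb E[V(g(x)+w)]\le V(x)-\kappa(V(x))+c\|w\|_{L^2}^2$$
for all $x$ and all zero-mean $w\in L^2$.

In this case, a single $\rho_0\in\mathcal K_\infty$ gives (5) with

$$\rho(\sigma)=\rho_0\big(\sigma\sqrt{(M+1)/\varepsilon}\big). \tag{14}$$

If $\alpha$ in (6) is quadratic, then $\rho_0$ can be taken linear.

*Proof.* (a)⇒(b) is Lemma 2.

(b)⇒(c). For large $C$, the function $\tilde U(x)=\min\{U(x),C(\|x\|-1)_+^2\}$ equals $U$ outside a bounded set. It is semiconcave, vanishes on the unit ball, and satisfies (11) after enlarging $b$.

Take $W$ from Proposition 1. Choose $\bar R\ge1$ with $\alpha(\bar R)\ge2b$, and $\delta\in(0,1]$ such that $\|g(x)\|\le1$ for $\|x\|\le\delta$. Let $\chi$ be smooth, nondecreasing, equal to the identity on $[0,\alpha_2(\bar R)]$, and eventually constant. Then $\chi\circ W$ has a bounded Hessian and does not increase along $g$.

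For $V=\tilde U+K\chi\circ W$, the decrease $V(x)-V(g(x))$ is at least

- $K\alpha_1(\|x\|)/2$ for $\|x\|\le\delta$,
- $K\alpha_1(\delta)/2-b$ for $\delta\le\|x\|\le\bar R$,
- $\alpha(\|x\|)/2$ for $\|x\|\ge\bar R$.

For large $K$, it is bounded below by a $\mathcal K_\infty$ function of $\|x\|$.

(c)⇒(a). Use the notation of Lemma 1, and let $\varrho(\cdot,k)$ be the inverse of $r\mapsto r+k\kappa(r)/6$. Then $\varrho\in\mathcal{KL}$. Suppose $\sigma>0$ and put $r_j=\kappa^{-1}(800\cdot2^j\sigma^2/\varepsilon)$ for $j\ge0$. With probability at least $1-\varepsilon$, none of the events (7) with $r=r_j$ occurs.

In that case, take the least $j$ with $r_j\ge\varrho(\|x_0\|^2,k)$. Then $\alpha(\|x_k\|)\le V(x_k)<3r_j$. Moreover, either $j=0$ or $\kappa(r_j)<2\kappa(\varrho(\|x_0\|^2,k))$. Therefore $\|x_k\|\le\beta(\|x_0\|,k)+\rho_0(\sigma/\sqrt\varepsilon)$, where

$$\beta(s,k)=\alpha^{-1}\big(3\kappa^{-1}(2\kappa(\varrho(s^2,k)))\big),\qquad \rho_0(s)=\alpha^{-1}\big(3\kappa^{-1}(800s^2)\big).$$

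If $\sigma=0$, use any $\bar\sigma>0$ in its place and let $\bar\sigma\to0$. A union bound over $M+1$ times gives (14). If $\alpha$ is quadratic, then $\kappa$ and $\rho_0$ are linear.

(c)⇒(d) follows by taking expectations in (8).

(d)⇒(c). Let $\hat V(y)=\sup\mathbb E[V(y+w)-c\|w\|^2]$, with the supremum over finitely supported zero-mean $w$. As in Step 3 above, $\hat V-c\|\cdot\|^2$ is concave. Moreover, $\hat V\ge V$ and $\hat V(g(x))\le V(x)-\kappa(V(x))$. At $x=0$, this forces $g(0)=0$ and $\hat V(0)=0$. Hence $\hat V$ is finite everywhere and satisfies (6) with $\alpha=\kappa\circ\alpha_1$. ∎

The argument of $\rho_0$ in (14) has the correct order. Let $x_0=0$, $M\ge1$ and $\varepsilon\le1/2$. Take symmetric i.i.d. disturbances that have norm $\sigma\sqrt{M/(2\varepsilon)}$ with probability $2\varepsilon/M$ and vanish otherwise. A nonzero one occurs within $M$ steps with probability at least $1-e^{-2\varepsilon}>\varepsilon$. Thus every gain in (5) satisfies $\rho(\sigma)\ge\sigma\sqrt{M/(2\varepsilon)}$.

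Theorem 1 also shows that neither uniform ISSp nor deterministic input-to-state stability (ISS) implies the other. The scalar map $g(x)=x-x/(1+|x|^{3/2})$ is not ISS, but $x^2$ is a semiconcave Lyapunov function for it. Conversely,

$$g(x)=\big(x_1-x_1/(1+|x_1|^{1/2})+x_2^6,\ 0\big)$$

is a cascade of ISS systems. From $(0,s)$ with $s$ large, it stays outside the unit ball for at least $s^3/2$ steps, whereas (6) and $V\le c\|\cdot\|^2$ allow only $O(s^2)$ steps.

### B. ISSp under the Back-Up Controller

By Theorem 1, some feedback makes (1) uniformly ISSp if and only if there is a semiconcave control Lyapunov function $V$. Any minimizer of $V(f(x,\cdot))$ is then such a feedback. For linear plants, the condition turns out to be the deterministic one of [4]. The construction uses the parametric low-gain design of [18], with the parameter scheduled on the state as in [19].

**Theorem 2.** Let $f(x,u)=Ax+Bu$ and $0\in\operatorname{int}\mathcal U$. A semiconcave control Lyapunov function exists if and only if $(A,B)$ is stabilizable and the spectral radius of $A$ is at most one.

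*Proof.* Such a function steers every noise-free trajectory to zero with bounded inputs. This is impossible for an uncontrollable mode of modulus one, and for a mode of modulus greater than one started far enough out.

For the converse, first let all eigenvalues lie on the unit circle, so that $(A,B)$ is controllable. For $\gamma>0$, put

$$\mathcal T(X)=e^{-\gamma}A^{-1}XA^{-\top},\qquad G_\gamma=\sum_{i\ge1}\mathcal T^i(BB^\top)\succ0,\qquad P_\gamma=G_\gamma^{-1}.$$

Then $G_\gamma+BB^\top=e^\gamma AG_\gamma A^\top$. Since $|\det A|=1$, the matrix $I+P_\gamma^{1/2}BB^\top P_\gamma^{1/2}\succeq I$ has determinant $e^{n\gamma}$. Hence $BB^\top\preceq(e^{n\gamma}-1)G_\gamma$.

Let $\gamma\le1$ and write $p=\|x\|_{P_\gamma}^2$. The matrix inversion lemma gives

$$\min_u\big\{\|u\|^2+\|Ax+Bu\|_{P_\gamma}^2\big\}=e^{-\gamma}p. \tag{15}$$

The minimizer satisfies $u=-B^\top P_\gamma(Ax+Bu)$. Thus $\|u\|^2\le(e^{n\gamma}-1)p\le e^n\gamma p$.

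We next bound the derivative of $p$ with respect to $\gamma$. From $G_\gamma=\mathcal T(G_\gamma+BB^\top)\preceq e^{n\gamma}\mathcal T(G_\gamma)$, we get

$$-G_\gamma'=\sum_{j\ge0}\mathcal T^j(G_\gamma)\succeq\frac{G_\gamma}{1-e^{-n\gamma}}\succeq\frac{G_\gamma}{n\gamma}.$$

The function $\det G_\gamma$ is rational in $e^{-\gamma}$ and positive for $\gamma>0$. So, for some $C$, we have $\operatorname{Tr}(-P_\gamma G_\gamma')=-(\log\det G_\gamma)'\le C/\gamma$ on $(0,1]$. This gives $-G_\gamma'\preceq CG_\gamma/\gamma$. Since $P_\gamma'=-P_\gamma G_\gamma'P_\gamma$,

$$p/(n\gamma)\le\partial_\gamma p\le Cp/\gamma. \tag{16}$$

With $\nu=1/(2n)$ and $a>0$, define

$$V(x)=\min_{0<\gamma\le1}\big\{a(\gamma^{-1-\nu}-1)+\gamma^{-\nu}\|x\|_{P_\gamma}^2\big\}.$$

The minimum is attained, $V\ge0$ and $V(0)=0$. By (16), $\gamma^{-\nu}P_\gamma\preceq P_1$, so $V$ is semiconcave. At a minimizing $\gamma$, the derivative of the bracket is nonpositive, and it vanishes if $\gamma<1$. With (16), this yields

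$$\gamma p\le a(2n+1),\qquad\text{and}\qquad\gamma p\ge a/C\ \text{ if }\gamma<1 .$$

For small $a$, the first bound places the minimizer $u$ of (15) in $\mathcal U$. Keeping the same $\gamma$ at the successor gives

$$V(Ax+Bu)\le V(x)-\tfrac12\gamma^{1-\nu}p-\|u\|^2. \tag{17}$$

The quantity $\gamma^{1-\nu}p$ equals $\|x\|_{P_1}^2$ if $\gamma=1$, and is at least $(a/C)\gamma^{-\nu}$ otherwise. The bound $\gamma p\le a(2n+1)$ forces $\gamma\to0$ as $\|x\|\to\infty$. Hence $\gamma^{1-\nu}p$ is bounded below by a $\mathcal K_\infty$ function of $\|x\|$.

In general, split off the Schur stable part $(A_s,B_s)$ with state $x_s$. Choose $P_s\succ0$ and $C'>0$ with

$$\|A_sx_s+B_su\|_{P_s}^2\le\|x_s\|_{P_s}^2-\|x_s\|^2+C'\|u\|^2 .$$

Add $\|x_s\|_{P_s}^2/C'$ to $V$. The input term is absorbed by (17). If there is no unit-circle part, take $u=0$. ∎

### C. ISSp under the Stochastic MPC

The nominal successor under the MPC may lie on $\partial\mathcal X_0$, where an arbitrarily small disturbance causes infeasibility. The next lemma extends the MPC law to a slightly larger set that leaves a margin.

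**Lemma 3.** Let Assumption 2 hold, and let the MPC have a continuous Lyapunov function. For every $\eta>0$, there are a compact set $\Omega\supseteq\mathcal X_0$ within distance $\eta$ of $\mathcal X_0$ and a Borel map $\pi:\Omega\to\mathcal X_0$, equal to the identity on $\mathcal X_0$, with the following properties. The map $g_\Omega(x)=f(x,\mu_{\rm MPC}(\pi(x)))$ satisfies $\operatorname{cl}g_\Omega(\Omega)\subset\operatorname{int}\Omega$. Every limit trajectory of $g_\Omega$ that stays in $\operatorname{int}\Omega$ has $\liminf_k\|z_k\|=0$.

*Proof.* Decrease $\eta$ so that $\mathcal X_0$ contains the closed ball of radius $2\eta$ about the origin. Let $L\ge1$ be a Lipschitz constant of $f$ in $x$ on the closed $\eta$-neighborhood of $\mathcal X_0$. With $a=\ln(2L)/\alpha_M(\eta)$, define

$$D(x)=\min_{z\in\mathcal X_0}\|x-z\|\,e^{aV_M(z)},\qquad\Omega=\{x:D(x)\le\eta\}, \tag{18}$$

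and let $\pi(x)$ be a minimizer. The function $D$ is continuous, vanishes on $\mathcal X_0$, and satisfies $\|x-\pi(x)\|\le D(x)$.

Let $x\in\Omega\setminus\mathcal X_0$ and $z=\pi(x)$. Then $\|z\|\ge\eta$. Using $g_M(z)\in\mathcal X_0$ as a candidate in (18) gives

$$D(g_\Omega(x))\le L\|x-z\|\,e^{aV_M(z)-a\alpha_M(\eta)}=D(x)/2 .$$

The bound $D(g_\Omega(x))\le D(x)/2$ also holds on $\mathcal X_0$. This proves the first property, and shows that $D(z_k)\to0$ along limit trajectories in $\operatorname{int}\Omega$.

Extend $V_M$ continuously to $\Omega$. We have $\|x-\pi(x)\|\le D(x)$ and $\|g_\Omega(x)-g_M(\pi(x))\|\le LD(x)$. By (2) and uniform continuity, there is a continuous $\omega$ with $\omega(0)=0$ such that

$$V_M(g_\Omega(x))\le V_M(x)-\alpha_M(\|x\|)+\omega(D(x)),\qquad x\in\Omega .$$

This inequality passes to limit trajectories. Since $V_M$ is bounded on $\Omega$, they cannot stay bounded away from zero. ∎

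### D. ISSp under the Combined Control Policy

Two obstacles to robustness are known from deterministic control. MPC with a discontinuous value function may have no robustness at all [20], and uniting a local with a global controller may destroy robustness to vanishing noise [21]. The main result identifies exactly when these obstacles arise for (3), and removes the second one without adding memory.

**Theorem 3.** Let Assumption 2 hold.

(i) There is a back-up controller for which (1) under (3) is uniformly ISSp if and only if the MPC has a continuous Lyapunov function and (1) has a semiconcave control Lyapunov function.

Suppose further that the MPC has a continuous Lyapunov function, and let $\mu_B$ be any feedback under which (1) is uniformly ISSp.

(ii) With $\mu_{\rm BackUp}=\mu_B$, the combined loop is uniformly ISSp if and only if none of its limit trajectories meets $\partial\mathcal X_0$ infinitely often. This holds in particular if $\operatorname{cl}g_M(\mathcal X_0)\subset\operatorname{int}\mathcal X_0$.

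(iii) For every $\eta>0$, with $\Omega$ and $\pi$ from Lemma 3, the combined loop is uniformly ISSp for

$$\mu_{\rm BackUp}(x)=\begin{cases}\mu_{\rm MPC}(\pi(x)),&x\in\Omega,\\ \mu_B(x),&x\notin\Omega.\end{cases} \tag{19}$$

Whenever the combined loop is uniformly ISSp, its gain can be taken of the form (14).

*Proof.* Let $g$ be the combined loop and $g_B(x)=f(x,\mu_B(x))$. By Theorem 1, $g_B$ is robustly stable and satisfies (11). In (ii) and (iii), $g=g_B$ outside a bounded set. Hence $g$ satisfies (11) with the same $U$ and a larger $b$. By Theorem 1, the combined loop is therefore uniformly ISSp exactly when $g$ is robustly stable.

If $z\in\operatorname{int}\mathcal X_0$ and $z^+\in\bar g(z)$, continuity gives

$$z^+\in\mathcal X_0,\qquad V_M(z^+)\le V_M(z)-\alpha_M(\|z\|). \tag{20}$$

Small sublevel sets of $V_M$ are neighborhoods of the origin inside $\operatorname{int}\mathcal X_0$. So the origin is locally asymptotically stable for limit trajectories, and only global attractivity remains to be checked.

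We use the following observation. Let $\mathcal C$ be compact with $0\in\operatorname{int}\mathcal C$. Suppose that $g=g_B$ outside $\mathcal C$ and that $\mathcal C':=\operatorname{cl}g(\mathcal C)\subset\operatorname{int}\mathcal C$. Then every limit trajectory of $g$ eventually stays in $\mathcal C'$. Indeed, $\bar g(z)\subseteq\mathcal C'\cup\bar g_B(z)$ for all $z$, and $\bar g(z)\subseteq\mathcal C'$ for $z\in\operatorname{int}\mathcal C$. A trajectory that never enters $\mathcal C'$ is thus a limit trajectory of $g_B$. It then reaches $\operatorname{int}\mathcal C$ and enters $\mathcal C'$ at the next step, a contradiction. Once in $\mathcal C'$, it stays there.

(ii) A limit trajectory that meets $\partial\mathcal X_0$ infinitely often does not converge to zero. Conversely, consider one that avoids $\partial\mathcal X_0$ from some time on. It cannot remain outside $\mathcal X_0$ from then on, because limit trajectories of $g_B$ converge to zero. It therefore enters $\operatorname{int}\mathcal X_0$, and by (20) it stays there and converges. The last claim follows from the observation with $\mathcal C=\mathcal X_0$.

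(iii) Apply the observation with $\mathcal C=\Omega$. By Lemma 3, every limit trajectory comes arbitrarily close to the origin. Local asymptotic stability then gives convergence.

(i) If the combined loop is uniformly ISSp, Theorem 1 provides a semiconcave Lyapunov function for it. This is a control Lyapunov function, and its restriction to $\mathcal X_0$ is a continuous Lyapunov function for the MPC. Conversely, a semiconcave control Lyapunov function yields a feedback $\mu_B$ as in Section III-B, and (iii) applies. ∎

For the scheme of [1], Theorem 3 replaces Schur stability by the exact condition and removes the bound on the noise level.

**Corollary 1.** Let Assumption 3 hold.

(i) Some back-up makes (3) uniformly ISSp if and only if the spectral radius of $A$ is at most one.

(ii) If $A$ is Schur stable, the back-up (19) with $\mu_B=0$ gives (5) with $\rho(\sigma)=C\sigma\sqrt{(M+1)/\varepsilon}$ for some constant $C$. The unmodified back-up $\mu_{\rm BackUp}=0$ does the same if, in addition, $\Sigma^w\succ0$ and $(A-BK_f)\mathcal Z_f\subset\operatorname{int}\mathcal Z_f$.

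The last inclusion holds whenever $\mathcal Z_f$ is a sublevel set of the terminal cost, as in the example of [1].

*Proof.* Part (i) follows from Theorems 2 and 3.

For (ii), let $P$ solve $A^\top PA-P=-I$. Then $\|x\|_P^2$ is a semiconcave Lyapunov function for $\mu_B=0$, so Theorem 3(iii) applies.

Under the additional conditions, take an optimal solution from $x\in\mathcal X_0$. Apply the inputs $u_1,\dots,u_{N-1},-K_fz_N$ from $z_1+e$. The predicted states are $z_{i+1}+A^ie$ for $i<N$, followed by $(A-BK_f)z_N+A^Ne$. Since $\Sigma_{i+1}-\Sigma_i=A^i\Sigma^w(A^i)^\top$, row $j$ of $\mathcal Z_i$ has a positive slack independent of $x$, unless $H_jA^i=0$. In that case $e$ does not affect the row. The terminal constraint has a uniform margin by compactness. Hence $z_1+e\in\mathcal X_0$ for all sufficiently small $e$, uniformly in $x$, and Theorem 3(ii) applies.

It remains to obtain a linear gain. Let $V$ be a semiconcave Lyapunov function for the combined loop $g$. Near the origin the constraints are inactive, so $g(x)=A_0x$ with $A_0$ Schur stable. Let $A_0^\top P_0A_0-P_0=-I$. Choose a smooth $q\ge0$ that equals $\|x\|_{P_0}^2$ near zero and $\|x\|_P^2$ outside a bounded set. Then $q(g(x))-q(x)\le-\|x\|^2/2$ for small and for large $\|x\|$, and this difference is bounded in between. For large $K$, the function $KV+q$ satisfies (6) with quadratic $\alpha$. Theorem 1 completes the proof. ∎

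## IV. Numeric Example

The following exact computation shows that the zero back-up need not give uniform ISSp under the assumptions of [1]. Let

$$A=\begin{bmatrix}0&1\\-3/4&-3/2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=I,\quad R=1,\quad Q_f=\begin{bmatrix}4&0\\0&8\end{bmatrix},\quad N=1 .$$

Take $\mathcal X=[-30,30]^2$, $\mathcal U=[-100,100]$, $\mathcal Z_f=[-2,25]^2$ and $\Sigma^w=s^2I$.

The eigenvalues of $A$ have modulus $\sqrt3/2$. With $K_f=[-3/4\ \ {-3/2}]$, we have $(A-BK_f)z=(z_2,0)$. Thus $\mathcal Z_f$ is invariant, the terminal inputs are admissible, and the terminal cost decreases by $4\|z\|^2\ge\|z\|^2+(K_fz)^2$. For all sufficiently small $s>0$, the remaining assumptions of [1] hold as well, including its small-noise condition.

The feasible set and the MPC loop do not depend on $s$:

$$\mathcal X_0=\{x\in\mathcal X:-2\le x_2\le25\},\qquad g_M(x)=\big(x_2,\ \operatorname{clip}_{[-2,25]}(K_fx/9)\big).$$

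With the zero back-up, the combined loop has the periodic limit trajectory

$$(-15,24)\ \xrightarrow{\ \rm MPC\ }\ (24,-2)\ \xrightarrow{\ u=0\ }\ (-2,-15)\ \xrightarrow{\ u=0\ }\ (-15,24).$$

Its second point lies on $\partial\mathcal X_0$, so Theorem 3(ii) rules out uniform ISSp.

The failure occurs within the ambiguity set of [1]. Let all disturbance components be independent. Each equals $-s\sqrt{\theta/(1-\theta)}$ with probability $1-\theta$, and $s\sqrt{(1-\theta)/\theta}$ otherwise. The mean is zero and the covariance is $s^2I$.

Start at $(-15,24)$ and fix $k$. With probability $(1-\theta)^{2k}$, all components of the first $k$ disturbances take the negative value. Near $(-15,24)$ we have $K_fx/9<-2$, so the MPC sets the nominal second coordinate to exactly $-2$. The disturbance then makes the problem infeasible. As $\theta\to0$, these trajectories converge to the cycle up to time $k$. Therefore

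$$\sup_{0<\theta<1}\mathbb P[\|x_k\|\ge15]=1\qquad\text{for every $k$ and every sufficiently small }s>0 .$$

No bound of the form (5) holds, even if $\beta$ may depend on $\varepsilon$. This does not contradict [1, Thm. 3], whose bounds may depend on the horizon and the law. By Corollary 1, the back-up (19) restores uniform ISSp with a linear gain, however thin the layer $\Omega\setminus\mathcal X_0$ is.

## V. Conclusions

We have characterized when a nominally invariant MPC and a memoryless back-up controller can be uniformly ISSp under additive stationary martingale-difference disturbances. The MPC must have a continuous Lyapunov function, and the plant must have a semiconcave control Lyapunov function. Under these conditions, every uniformly ISSp feedback becomes a valid back-up after a change in a thin layer around the feasible set. For the linear scheme of [1], a valid back-up exists exactly when the spectral radius is at most one.

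Two questions remain open here. We have not shown that a semiconcave control Lyapunov function is necessary for nonlinear plants when only i.i.d. disturbances are admitted. Our results also concern stability, and do not assert that the chance constraints hold in closed loop.

## References

[1] M. Pfefferkorn and R. Findeisen, "Probabilistically input-to-state stable stochastic model predictive control," arXiv:2410.08186, 2024.

[2] L. Hewing, K. P. Wabersich, and M. N. Zeilinger, "Recursively feasible stochastic model predictive control using indirect feedback," *Automatica*, vol. 119, 2020.

[3] J. Köhler and M. N. Zeilinger, "Predictive control for nonlinear stochastic systems: Closed-loop guarantees with unbounded noise," arXiv:2407.13257, 2024.

[4] Y. Yang, E. D. Sontag, and H. J. Sussmann, "Global stabilization of linear discrete-time systems with bounded feedback," *Syst. Control Lett.*, vol. 30, 1997.

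[5] A. A. Stoorvogel, S. Weiland, and A. Saberi, "On stabilization of linear systems with stochastic disturbances and input saturation," *Proc. IEEE CDC*, 2004.

[6] F. Ramponi, D. Chatterjee, A. Milias-Argeitis, P. Hokayem, and J. Lygeros, "Attaining mean square boundedness of a marginally stable stochastic linear system with a bounded control input," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[7] D. Chatterjee, F. Ramponi, P. Hokayem, and J. Lygeros, "On mean square boundedness of stochastic linear systems with bounded controls," *Syst. Control Lett.*, vol. 61, 2012.

[8] C. Lei, S. Siriya, D. Nešić, and Y. Pu, "Non-asymptotic bounds of learning-based linear MPC with input constraints and unbounded stochastic noise," arXiv:2607.13513, 2026.

[9] P. Culbertson, R. K. Cosner, M. Tucker, and A. D. Ames, "Input-to-state stability in probability," arXiv:2304.14578, 2023.

[10] D. Mateos-Núñez and J. Cortés, "pth moment noise-to-state stability of stochastic differential equations with persistent noise," arXiv:1501.05008.

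[11] A. R. Teel, J. P. Hespanha, and A. Subbaraman, "A converse Lyapunov theorem and robustness for asymptotic stability in probability," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[12] L. Rifford, "Semiconcave control-Lyapunov functions and stabilizing feedbacks," *SIAM J. Control Optim.*, vol. 41, 2002.

[13] C. M. Kellett and A. R. Teel, "Smooth Lyapunov functions and robustness of stability for difference inclusions," *Syst. Control Lett.*, vol. 52, 2004.

[14] R. Pemantle and J. S. Rosenthal, "Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$," *Stochastic Process. Appl.*, vol. 82, 1999.

[15] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[16] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Ration. Mech. Anal.*, vol. 45, 1972.

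[17] D. L. Burkholder, "Boundary value problems and sharp inequalities for martingale transforms," *Ann. Probab.*, vol. 12, 1984.

[18] B. Zhou, Z. Lin, and G.-R. Duan, "A parametric Lyapunov equation approach to low gain feedback design for discrete-time systems," *Automatica*, vol. 45, 2009.

[19] A. Megretski, "$L_2$ BIBO output feedback stabilization with saturated control," *Proc. IFAC World Congress*, 1996.

[20] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Examples when nonlinear model predictive control is nonrobust," *Automatica*, vol. 40, 2004.

[21] C. Prieur, "Uniting local and global controllers with robustness to vanishing noise," *Math. Control Signals Syst.*, vol. 14, 2001.
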